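# Minimax limits for attributing the lack of fit of linear mixed effects models to the fixed effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit procedures for linear mixed effects models (LMMs) aim to tell whether the fixed or the random part of a fitted model is wrong. We determine how well any test can do this when the random part may lack grouping factors whose labels were not recorded. We consider $N$ normal responses, regularly spread covariates in dimension $d$, clusters and groups of bounded size, and means of Sobolev smoothness $s>d/2$.

A wrong mean can be detected at the classical rate $N^{-2s/(4s+d)}$. We show that it can be told apart from one omitted random intercept only at the slower rate $N^{-4s/(8s+3d)}$, even if the omitted groups are pairs whose correlation tends to zero. These are the first two members of an infinite sequence of minimax rates, $N^{-2ks/(4ks+(2k-1)d)}$, $k=1,2,\ldots$. If $q$ random intercept factors may be missing under both hypotheses, then $k=2q+1$ for mutually nested factors and $k=2^{q+1}-1$ for arbitrary ones. With no limit on the number of distinct omitted covariances, the rate is $(N\log^2N)^{-s/(2s+d)}$. Each lower bound is matched by a test. For $s\ge d$, the rate with $k=2$ is also attained without normality, given twelve bounded moments.

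## 1 Introduction

Let the fitted model be the LMM
$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
with independent $b_i\sim N(0,D)$ and $\epsilon_i\sim N(0,\sigma^2I_{n_i})$. Let $N=\sum_i n_i$, and let $y$ and $X$ be the stacked responses and fixed effects design. We study tests of
$$H_0^F:\ E(y)\in\operatorname{Im}(X)$$
that remain valid when the random part of (1) is mis-specified.

Pan and Lin (2005) test $H_0^F$ with cumulative sums of residuals. Blagus and Peterlin (2019) combine such a process, $W_N^F$, with a process $W_N^O$ for the entire model, and use the pair to decide which design matrix needs repair. This relies on $W_N^F$ being robust against a wrong random effects design. Their theory keeps the fitted clusters independent, but they also propose the method for multi-level and crossed models, where an entire factor can be missing. Peterlin et al. (2023) and Peterlin (2026a,b) develop the approach further. In the simulations of Peterlin (2026b), an exactly calibrated test rejects a correct mean in 59–64% of the samples under some covariance errors outside the fitted design. We ask what a better test could achieve.

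When the independent units are known, robustness need not affect the rate. Mostafaiy and Dawood (2026) allow unknown dependence within subjects and, for bounded cluster sizes, obtain the classical testing rate (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). It has long been recognized that correlated errors can resemble a trend (Opsomer et al., 2001). Kojevnikov and Song (2023) prove impossibility results for large clusters. For sparse mean vectors, Kotekal and Gao (2021) derive testing rates with known groups, and Wang et al. (2024) with a partly unknown covariance matrix. We know of no minimax theory for the functional form of a mean in the presence of small unrecorded groups.

Suppose that the omitted random effects produce at most $Q_0$ distinct positive covariances under the null hypothesis, and at most $Q_1$ under the alternative. Put
$$k=\min(2Q_0+1,\ 2Q_1+2).$$
Under the assumptions of Section 2, which include normality, bounded groups and smoothness $s>d/2$, we prove that the minimax separation rate for $H_0^F$ is
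$$\varepsilon_{N,k}=\begin{cases}N^{-2ks/(4ks+(2k-1)d)},&k<\infty,\\[2pt] (N\log^2N)^{-s/(2s+d)},&k=\infty.\end{cases}\tag{2}$$
The rates begin at the classical testing rate and end within a logarithmic factor of the estimation rate $N^{-s/(2s+d)}$. The lower bound holds for every function of the data. It therefore covers all weights, windows and calibrations of the cusum processes, their joint use, and the visual inspection of their plots.

Several of our tools come from other problems. Hermite polynomials are linked to the moments of unknown correlations in Efron (2010) and its discussion by Schwartzman. Lower bounds by moment matching go back to Lepski et al. (1999), and fractional-power moment inequalities govern the estimation of finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Han and Niles-Weed (2024) and Jiao et al. (2025) use orthogonal expansions for likelihoods with hidden permutations. The main new step is Lemma 1, which shows that a random mean can replace the first moment of the correlations in a hidden matching.

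Section 2 states the problem and Section 3 explains the rates. Section 4 gives the lower bound, Sections 5 and 6 the matching test, and Section 7 the extension to non-normal data. All proofs are in the supplementary information that follows the discussion.

## 2 Notation, definitions and assumptions for LMMs with omitted random effects

Index single observations by $a,b\in\{1,\ldots,N\}$. Observation $a$ has a fixed covariate $t_a\in[0,1]^d$ and a row $z_a$ in the matrix $Z_i$ of its cluster. We identify a function $f$ with the vector $(f(t_a))_a$ and write $\|x\|_N^2=N^{-1}\sum_ax_a^2$. Powers and absolute values of such vectors are taken entrywise. Let $P_X$ be the orthogonal projection on $\operatorname{Im}(X)$, and let $H^s$ be the $L^2$ Sobolev space on $[0,1]^d$. Throughout, $s>d/2$.

The true model is
$$y=\theta+\xi,\qquad \xi\sim N(0,\Psi),\qquad \Psi=V+\Gamma .$$
Here $V$ is block diagonal with blocks $Z_iDZ_i^T+\sigma^2I_{n_i}$, where $\|D\|\le1$ and $\sigma^2\le1$ are unknown. The matrix $\Gamma$ is the covariance of the omitted random effects.

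Fix $m\ge2$. For $Q\in\{0,1,\ldots,\infty\}$, let $\mathcal G_Q$ consist of the positive semidefinite matrices that have

- a constant diagonal, at most 1, and non-negative entries;
- at most $m$ non-zero entries in each row;
- at most $Q$ distinct non-zero values off the diagonal.

The positions and values of these entries are unknown, and the positions may be related to the covariates. If $Q=0$, then $\Gamma$ is absorbed in $\sigma^2$ and the fitted random part is correct. One omitted random intercept gives $Q=1$. Unknown relatedness within small families is an example for $Q=\infty$.

For a fixed $\Lambda>0$ we test
$$H_0:\ \theta=X\beta,\quad \Gamma\in\mathcal G_{Q_0},$$
against
$$H_1(\varepsilon):\ \theta=X\beta+f,\quad \|f\|_{H^s}\le\Lambda,\quad \|f-P_Xf\|_N\ge\varepsilon,\quad \Gamma\in\mathcal G_{Q_1}.$$
Let $\mathcal R_N(\varepsilon)$ be the infimum, over all tests, of the sum of the largest type I and the largest type II error probability. A sequence $\varepsilon_N^*$ is the *minimax rate* if $\mathcal R_N(\varepsilon)\to1$ when $\varepsilon/\varepsilon_N^*\to0$, and $\mathcal R_N(\varepsilon)\to0$ when $\varepsilon/\varepsilon_N^*\to\infty$.

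The numbers of columns of $X$ and $Z_i$ are fixed. The letters $c,C$ denote positive constants that depend neither on $N$ nor on the unknown parameters. We assume the following.

**(C1)** Whenever $[0,1]^d$ is partitioned into $M^d\le N^{2/3}$ equal cubes, each contains between $cN/M^d$ and $CN/M^d$ of the $t_a$.

**(C2)** The columns of $X$ are fixed functions in $H^s$, and the eigenvalues of $X^TX/N$ are at least $c$.

**(C3)** The $n_i$ and the $z_a$ are bounded. Moreover, $\max_a|x_a|\le C\|x\|_N$ on the space $\mathcal V$ of vectors $(P(z_a))_a$, where $P$ is a polynomial of degree at most three.

The last inequality is automatic for a random intercept. It follows from (C1) for random slopes that are polynomial in $t$.

We use two grids. Fix an integer $K_0$ so large that, if a cube is cut into $K_0^d$ equal subcubes, any polynomial of degree less than $s$ oscillates on each subcube by at most half of its supremum norm on the cube. The *cells* are the $B=M^d$ cubes of side $1/M$, where $M$ is the smallest multiple of $K_0$ with $M\ge\varepsilon_{N,k}^{-1/s}$. The *fine cells* have side $1/M'$, where $M'$ is the largest multiple of $K_0$ with $M'^d\le N^{2/3}$.

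Put $\omega=B^{-1/(2k)}$ if $k<\infty$, and $\omega=(\log N)^{-2}$ if $k=\infty$. By (2) and $s>d/2$, for large $N$,
$$\varepsilon_{N,k}^2\asymp B^{-2s/d}\asymp \omega B/N,\qquad N^c\le B\le N^{2/3-c},\qquad B\varepsilon_{N,k}^2\to0.\tag{3}$$
Finally, summing over the cells $A$, define
$$S(x)=\frac1N\sum_A\Big(\sum_{t_a\in A}x_a\Big)^2 .$$
Then $S^{1/2}$ is a seminorm, and (C1) gives
$$S(x)\le C(N/B)\|x\|_N^2.\tag{4}$$

## 3 Various forms of robustness of a test for the fixed effects

There are three questions of increasing difficulty. Can a wrong mean be detected when the random part is right? If exactly one of the two parts is wrong, can we tell which? Can the mean be tested when the random part may be wrong in either case? The table gives the answers, which follow from Theorems 1 and 2 and Corollary 1.

| Omitted under $H_0$ | Omitted under $H_1$ | $k$ | Rate for $s=d=1$ |
|---|---|---|---|
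| nothing | nothing | 1 | $N^{-2/5}$ |
| one factor | nothing | 2 | $N^{-4/11}$ |
| one factor | one factor | 3 | $N^{-6/17}$ |
| two nested factors | two nested factors | 5 | $N^{-10/29}$ |
| two arbitrary factors | two arbitrary factors | 7 | $N^{-14/41}$ |
| any $\Gamma\in\mathcal G_\infty$ | any $\Gamma\in\mathcal G_\infty$ | $\infty$ | $(N\log^2N)^{-1/3}$ |

An informal example explains the second row. Take a cell with $r\approx N/B$ observations of unit variance. Suppose that either they form hidden pairs with correlation $\rho$, or they are independent and shifted by a common amount drawn from $N(0,\rho/r)$. Their sum has variance $r(1+\rho)$ in both cases.

Pairing also correlates the squared observations, but only by $\rho^2$. With $B$ cells, this becomes visible when $\rho^2$ exceeds $B^{-1/2}$. A mean with squared norm of order $\rho B/N=B^{3/4}/N$ should therefore be confusable with the pairs. Equating this with the smoothness constraint $B^{-2s/d}$ gives $\varepsilon_{N,2}$. Each further covariance value, given to the two hypotheses in turn, allows one more power of the correlations to be matched.

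## 4 Approximating a mis-specified mean by omitted random effects

For a finite measure $\nu$, write $\nu[j]=\int x^j\,d\nu(x)$. Let $r$ be even, let $\phi\in[0,1]^r$ and $0\le\Delta\le1/10$, and let $\nu$ be a finitely supported measure on $(0,1/10]$ of mass at most one. Generate a vector in $\mathbb R^r$ as follows.

1. Draw a uniform perfect matching of $\{1,\ldots,r\}$.
2. Independently for each matched pair $\{a,b\}$, draw a correlation from $\phi_a\phi_b\nu$, placing the remaining probability at zero.
3. Draw a centred normal vector with unit variances, these correlations within pairs, and independent pairs.
4. Add $\zeta(\Delta/r)^{1/2}\phi$, where $\zeta$ is an independent standard normal variable.

Let $p_{\nu,\Delta}$ be the resulting density with respect to $N(0,I_r)$.

**Lemma 1.** *For two such measures $\nu_0,\nu_1$, put*
$$d_j=\nu_1[j]-\nu_0[j]+\Delta I(j=1),\qquad \eta^2=\sum_{j\ge1}4^jd_j^2 .$$
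*Then, with an absolute constant $C$,*
$$\|p_{\nu_1,\Delta}-p_{\nu_0,0}\|_{L^2(N(0,I_r))}\le C(\eta+\Delta r^{-1/2}).$$

**Lemma 2.** *Let $0<x_1<\cdots<x_L=\rho\le1/10$. There are $\Delta\in(0,\rho]$ and measures $\nu_0$ on the odd-numbered nodes and $\nu_1$ on the even-numbered nodes, of combined mass one, such that $d_1=\cdots=d_L=0$ and $\eta\le C(2\rho)^{L+1}$. The ratio $\Delta/\rho$ depends only on the ratios $x_j/\rho$. For $x_j=\rho j^2/L^2$,*
$$\rho/(4L^2)\le\Delta\le\rho/L^2 .$$

Applying this construction in the cells gives the lower bound.

**Theorem 1.** *Assume (C1), (C2) and $s>d/2$. For all $Q_0,Q_1\in\{0,1,\ldots,\infty\}$, if $\varepsilon/\varepsilon_{N,k}\to0$, then $\mathcal R_N(\varepsilon)\to1$. This remains true if $\beta$, $D$ and all variances $\Psi_{aa}$ are known. The matrices $\Gamma$ used in the proof link only disjoint pairs of observations, and their entries tend to zero uniformly.*

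The theorem places no condition on the fitted clusters or on the matrices $Z_i$.

## 5 Asymptotic behavior of the proposed statistics

Let $e=y-P_Xy$, and let $\hat v$ be the orthogonal projection of $e^2$ on $\mathcal V$. Define the Hermite polynomials by
$$\sum_{j\ge0}H_j(x;v)h^j/j!=\exp(xh-vh^2/2),\qquad v\in\mathbb R.$$
Let $\mathcal E$ be the set of ordered pairs $(a,b)$ that lie in the same cell and in different fitted clusters. We use the statistics
$$T_j=\frac1{j!\,N}\sum_{(a,b)\in\mathcal E}H_j(e_a;\hat v_a)H_j(e_b;\hat v_b).$$

The omitted covariances enter through the measure
$$\nu_\Gamma=\frac1N\sum_{(a,b)\in\mathcal E:\ \Gamma_{ab}>0}\delta_{\Gamma_{ab}} .$$
If $\Gamma\in\mathcal G_Q$, then $\nu_\Gamma$ belongs to the class $\mathcal M_Q$ of finitely supported measures on $(0,1]$ with mass at most $m$ and at most $Q$ atoms.

Put $g=\theta-P_X\theta$. By (C2) and the Sobolev embedding, $g$ is a function with $\|g\|_{H^s}\le C$ and $\sup|g|\le C$ under both hypotheses. Given a constant $K$, call $g$ *small* if $S(g)\le4K^2$ and its average over the design points of each fine cell is at most $2N^{-1/6}\log N$ in absolute value. The next two lemmas assume (C1)–(C3), and their constants may depend on $K$.

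**Lemma 3.** *We have*
$$\|g\|_N^2\le C\frac BN\{S(g)+\omega\},\qquad \max_ag_a^2\le C\frac{B^2}N\{S(g)+\omega\}.$$
*If $g$ is small, then also $S(g^2)\le CB^{-1/2}$.*

**Lemma 4.** *For each $\alpha\in(0,1)$ there is $K_1\ge1$ such that, for large $N$ and uniformly over the models with small $g$, the following inequalities hold together with probability at least $1-\alpha/4$:*
$$|T_1-\nu_\Gamma[1]-S(g)|\le\tfrac12S(g)+K_1B^{-1/2},$$
$$|T_j-\nu_\Gamma[j]|\le K_1^jB^{-1/2}\quad\text{for all }j\ge2 .$$

Thus $T_1$ confounds the lack of fit with the first moment of $\nu_\Gamma$, while the other statistics estimate its higher moments. The next lemma bounds the first moment in terms of the higher ones.

**Lemma 5.** *Let $\nu_0\in\mathcal M_{Q_0}$, $\nu_1\in\mathcal M_{Q_1}$ and $0<\delta\le1$. Suppose that $|\nu_0[j]-\nu_1[j]|\le\delta$ for $2\le j\le J$. Then*
$$\nu_0[1]-\nu_1[1]\le mJ^{-2}+6^J\delta .$$
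*If $J=k<\infty$, then also*
$$\nu_0[1]-\nu_1[1]\le(m+2^{k-1})\delta^{1/k}.$$

## 6 Consistency at the minimax rate

Take $J=k$ if $k<\infty$. Otherwise let $J$ be the largest integer with $(6K_1)^J\le B^{1/4}$. Put $\delta=K_1^JB^{-1/2}$. We reject $H_0$ if at least one of the following occurs.

**(R1)** $S(e)>K^2$.

**(R2)** The average of $e$ over some fine cell exceeds $N^{-1/6}\log N$ in absolute value.

**(R3)** No $\nu\in\mathcal M_{Q_0}$ satisfies $|T_j-\nu[j]|\le\delta$ for all $1\le j\le J$.

The first two rules detect gross departures. The third asks whether omitted random effects can explain all the $T_j$ at once. The omitted groups themselves are never estimated.

**Theorem 2.** *Assume (C1)–(C3) and $s>d/2$. For all $Q_0,Q_1$ and $\alpha\in(0,1)$ there are constants $K$, $K_1$ and $C_\alpha$ such that, for large $N$, both error probabilities of this test are at most $\alpha/2$, uniformly over $H_0$ and $H_1(C_\alpha\varepsilon_{N,k})$. Hence $\varepsilon_{N,k}$ is the minimax rate.*

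The rates remain exact when the omitted effects must be ordinary random intercepts.

**Corollary 1.** *Under the same assumptions, let the omitted effects be random intercepts for at most $q\ge1$ factors, with total variance at most one and groups of size at most a fixed $m_0\ge2$. The minimax rate is $\varepsilon_{N,k}$, where*

*(i) $k=2$ if factors may be omitted under the null hypothesis only;*

*(ii) $k=2q+1$ if they may be omitted under both hypotheses and are nested in one another;*

*(iii) $k=2^{q+1}-1$ if they may be omitted under both hypotheses and are arbitrary.*

In all three cases the omitted factors may be crossed with the fitted one.

Consider $\varepsilon_{N,1}\ll\varepsilon\ll\varepsilon_{N,2}$ and a correct random part. By Theorem 2 with $k=1$, there are tests of the fitted model whose size tends to zero and whose power tends to one uniformly at distance $\varepsilon$. By Theorem 1 with $k=2$, each of them also rejects some sequence of correct means with probability tending to one, because of omitted pairs whose correlation vanishes. In this polynomial range, the lack of fit can be detected but its source cannot be determined.

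## 7 Non-normal errors and random effects

Without normality, $T_2$ is biased by the fourth cumulants of the omitted effects. A second product has the same bias and can be subtracted. Let $\hat\gamma$ be the projection of $e^3-3\hat ve$ on $\mathcal V$, and put
$$T_2^*=T_2-\frac1{2N}\sum_{(a,b)\in\mathcal E}(e_a^3-3\hat v_ae_a-\hat\gamma_a)e_b .$$

**Theorem 3.** *Assume (C1)–(C3) and $s\ge d$, and consider case (i) of Corollary 1 without normality. Let all random effects and errors be independent and centred, with uniformly bounded twelfth moments. Let the $b_i$ share one unknown law, the errors another, and the effects of each omitted factor another. Then the test given by (R1) and (R3), with $T_2^*$ in place of $T_2$, satisfies the error bounds of Theorem 2 with $k=2$.*

The rate $N^{-4s/(8s+3d)}$ is therefore minimax in this larger model too, provided that the moment bound admits the normal submodel.

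## 8 Discussion and Conclusions

A test for the fixed effects cannot both retain the classical rate and be robust against an omitted grouping factor. The loss is polynomial already for one factor with groups of size two, so it cannot be removed by recalibrating a residual process. On the other hand, a robust test can do polynomially better than the estimation rate whenever the number of omitted factors is bounded. The exact exponent is set by the number of distinct covariances that the omitted effects can produce.

These results do not contradict Proposition 1 of Blagus and Peterlin (2019), which concerns independent clusters and a fixed alternative. They limit its extension to omitted factors and to uniform power. The least favorable groups consist of units with similar covariates, as may happen with households or laboratory batches. Recording such labels can therefore be worth a power of the sample size.

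Our test is designed to establish the rates. It depends on $s$ and on the constants in the assumptions, and we have not studied its finite-sample performance. The upper bounds do not cover growing groups, omitted random slopes or $s\le d/2$. The lower bounds persist when the covariance classes are enlarged.

## Supplementary information

### S1 Proof of Lemma 1

For a power series $F(h)=\sum_\alpha F_\alpha h^\alpha$ in $r$ variables, put
$$\|F\|_{(\lambda)}^2=\sum_\alpha\lambda^{|\alpha|}\alpha!\,F_\alpha^2 .$$
These norms increase with $\lambda$ and are multiplicative for series in disjoint sets of variables. For arbitrary series, the Cauchy–Schwarz inequality and $\sum_{\alpha\le\gamma}\binom\gamma\alpha=2^{|\gamma|}$ give
$$\|FG\|_{(\lambda)}\le\|F\|_{(2\lambda)}\|G\|_{(2\lambda)}.\tag{5}$$

To a density $p\in L^2(N(0,I_r))$ associate the series $E_p\exp(h^Ty-h^Th/2)$. By Parseval's identity for Hermite polynomials, the $L^2$ distance between two densities equals the $\|\cdot\|_{(1)}$ distance between their series. Our densities are in $L^2$, since they are finite mixtures of centred normal laws with covariance eigenvalues in $[0.9,1.2]$.

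*Interpolation.* A given set $\pi$ of $i$ disjoint pairs belongs to the random matching with probability
$$p_i=\{(r-1)(r-3)\cdots(r-2i+1)\}^{-1},\qquad p_0=1.$$
For $u\in[0,1]$, put $\nu_u=(1-u)\nu_0+u\nu_1$ and $\ell=\phi^Th$, and let
$$G_{ab}=\phi_a\phi_b\sum_{j\ge1}\nu_u[j]\frac{(h_ah_b)^j}{j!},\qquad G_\pi=\prod_{\{a,b\}\in\pi}G_{ab}.$$
Given the matching, steps 2 and 3 of the construction yield the series $\prod(1+G_{ab})$, the product being over matched pairs. Hence the series of $p_{\nu_u,u\Delta}$ is
$$F_u=e^{u\Delta\ell^2/(2r)}\sum_\pi p_{|\pi|}G_\pi .$$

With $W(x)=\sum_jd_jx^j/j!$ we have $\partial_uG_{ab}=\phi_a\phi_b\{W(h_ah_b)-\Delta h_ah_b\}$. Let $\ell_\pi$ be the part of $\ell$ on the indices covered by $\pi$, and let primed sums run over uncovered indices. Then
$$\ell^2=\ell_\pi^2+{\sum_a}'\phi_ah_a(2\ell_\pi+\phi_ah_a)+2{\sum_{a<b}}'\phi_a\phi_bh_ah_b .$$
Also $p_i/r-p_{i+1}=-(2i+1)p_{i+1}/r$ for $i<r/2$. Therefore
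$$\partial_uF_u=e^{u\Delta\ell^2/(2r)}\sum_{i=0}^{r/2}(R_{i,1}+R_{i,2}+R_{i,3}),$$
where empty sums are zero and
$$\begin{aligned}
R_{i,1}&=p_{i+1}\sum_{|\pi|=i}G_\pi{\sum_{a<b}}'\phi_a\phi_b\Big\{W(h_ah_b)-\frac{(2i+1)\Delta}{r}h_ah_b\Big\},\\
R_{i,2}&=\frac{\Delta p_i}{2r}\sum_{|\pi|=i}G_\pi\ell_\pi^2,\\
R_{i,3}&=\frac{\Delta p_i}{2r}\sum_{|\pi|=i}G_\pi{\sum_a}'\phi_ah_a(2\ell_\pi+\phi_ah_a).
\end{aligned}$$

*Norms.* We have $\|G_{ab}\|_{(4)}^2\le\sum_{j\ge1}0.16^j\le1/4$, so $\|G_\pi\|_{(4)}\le2^{-i}$. Moreover,
$$\binom r{2i}\{(2i-1)!!\,p_i\}^2=\frac{(2i-1)!!}{(2i)!!}\prod_{j=0}^{i-1}\frac{r-2j}{r-2j-1}\le1,\tag{6}$$
because the product is largest when $r=2i$.

Within each summand of $R_{i,1}$, $R_{i,2}$ or $R_{i,3}$, all monomials involve exactly the same set of variables. Summands with different sets are orthogonal. The table gives the size of the set, the number of summands per set, and a bound on the norm of a summand without its leading scalar factor. The last two rows use (5).

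| Term | Size of set | Summands per set | Bound in the norm $(2)$ |
|---|---|---|---|
| $R_{i,1}$ | $2i+2$ | $(i+1)(2i+1)!!$ | $2^{-i}\{\eta+2(2i+1)\Delta/r\}$ |
| $R_{i,2}$ | $2i$ | $(2i-1)!!$ | $Ci2^{-i}$ |
| $R_{i,3}$ | $2i+1$ | $(2i+1)(2i-1)!!$ | $C(i+1)2^{-i}$ |

Use the triangle inequality within sets and orthogonality between them. By (6) and $\binom r{2i+1}\le r\binom r{2i}$,
$$\|R_{i,1}+R_{i,2}+R_{i,3}\|_{(2)}\le C(i+1)^22^{-i}(\eta+\Delta r^{-1/2}),$$
which is summable in $i$. Finally,
$$\|e^{u\Delta\ell^2/(2r)}\|_{(2)}^2=\sum_{j\ge0}\binom{2j}j\Big(\frac{u\Delta\,\phi^T\phi}{r}\Big)^{2j}\le(1-4\Delta^2)^{-1/2}.$$
Thus (5) gives $\|\partial_uF_u\|_{(1)}\le C(\eta+\Delta r^{-1/2})$. Every coefficient of $F_u$ is a polynomial in $u$, so integration over $u$ and Minkowski's inequality finish the proof. ∎

### S2 Proof of Lemma 2

The Lagrange weights $\lambda_j=\prod_{i\ne j}x_i/(x_i-x_j)$ have sign $(-1)^{j-1}$ and satisfy $\sum_j\lambda_jx_j^l=I(l=0)$ for $0\le l<L$. Put $\Delta^{-1}=\sum_j|\lambda_j|/x_j$ and give $x_j$ the mass $\Delta|\lambda_j|/x_j$. Then
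$$\nu_0[l]-\nu_1[l]=\Delta I(l=1),\qquad 1\le l\le L .$$
In particular $\Delta\le\rho$. For $l>L$ we have $|d_l|\le\rho^l$, which bounds $\eta$.

The $\lambda_j$ do not change when all nodes are rescaled. For the quadratic nodes,
$$|\lambda_j|=\frac{2L!^2}{(L-j)!(L+j)!}\le2,\qquad \lambda_1\ge1 .$$
Together with $\sum_jj^{-2}<2$, this gives the bounds on $\Delta$. ∎

### S3 Proof of Theorem 1

Let $a_N=\varepsilon/\varepsilon_{N,k}\to0$. If $k<\infty$, take $L=k-1$ and $\rho=a_N\omega$. If $k=\infty$, take $L=\lceil\log N\rceil$ and $\rho=a_N$. Apply Lemma 2 with the quadratic nodes, except that for $k=1$ we take $\nu_0=\nu_1=0$ and $\Delta=\rho$.

The measures have $\lceil L/2\rceil\le Q_0$ and $\lfloor L/2\rfloor\le Q_1$ atoms. In every case,
$$\Delta\asymp a_N\omega,\qquad B\eta^2\to0 .$$

*The priors.* Choose a smooth function with values in $[0,1]$ that has compact support in $(0,1)^d$ and equals one on $[1/3,2/3]^d$. Let $\phi_A$ be its rescaling to the cell $A$. Let $r_A\asymp N/B$ be the number of observations in $A$, rounded up to an even number. If rounding is needed, add a dummy observation with $\phi=0$ and discard it afterwards.

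Independently for each cell, toss a fair coin $\iota_A\in\{0,1\}$. If $\iota_A=0$, draw independent standard normal variables in the cell. Otherwise use the construction of Section 4 with $\phi=\phi_A$, taking $(\nu_0,0)$ under the null hypothesis and $(\nu_1,\Delta)$ under the alternative. Finally add $X\beta$ and the fitted random effects, with the same $\beta$ and $D$ under both hypotheses.

Given the coins, matchings, correlations and variables $\zeta_A$, this is a model of Section 2 with $\sigma^2=1-\rho$. The matrix $\Gamma$ has diagonal $\rho$, and its off-diagonal entries are the drawn correlations. These are at most $\rho$ and link disjoint pairs, so $\Gamma$ belongs to the required class. Under the alternative,
$$f=\sum_A\iota_A\zeta_A(\Delta/r_A)^{1/2}\phi_A .$$

*The alternative prior concentrates on $H_1(\varepsilon)$.* The coefficients of $f$ are independent and centred, and $\|\phi_A\|_{H^s}^2\le CB^{2s/d-1}$. By (3),
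$$E\|f\|_{H^s}^2\le C\Delta B^{1+2s/d}/N\le Ca_N\to0 .$$
Condition (C1) for cubes of side $1/(3M)$ gives $\sum_a\phi_A(t_a)^2\ge cr_A$. Hence $N\|f\|_N^2\ge c\Delta B$ with probability tending to one. Since $\operatorname{cov}(f)\preceq\Delta I_N$, we also have $E(N\|P_Xf\|_N^2)\le C\Delta$. Thus, with probability tending to one,
$$\|f-P_Xf\|_N^2\ge c\Delta B/N\ge ca_N\varepsilon_{N,k}^2\ge\varepsilon^2 .$$
Conditioning the prior on $H_1(\varepsilon)$ therefore changes the law of the data by $o(1)$ in total variation.

*The mixtures are close.* Before the fitted effects are added, the two densities in a cell are $(1+p_{\nu_0,0})/2\ge1/2$ and $(1+p_{\nu_1,\Delta})/2$. By Lemma 1, their $\chi^2$ divergence is at most $C(\eta^2+\Delta^2B/N)$. The cells are independent, so the total divergence is at most
$$\exp\{C(B\eta^2+\Delta^2B^2/N)\}-1 .$$
This tends to zero, because $\Delta^2B^2/N\le CB\varepsilon_{N,k}^2$. Discarding dummy observations and adding the fitted effects cannot increase total variation. Hence $\mathcal R_N(\varepsilon)\to1$. ∎

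### S4 Proof of Lemma 3

We use the following consequence of the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding. If $s>d/2$ and $U$ is a cube of side $h$, there is a polynomial $P$ of degree less than $s$ with
$$\sup_U|g-P|\le\lambda_U:=Ch^{s-d/2}|g|_{H^s(U)} .$$
Here $|\cdot|_{H^s(U)}$ is the Sobolev seminorm. Its square is superadditive over disjoint cubes.

Group the cells into cubes $U$ of $K_0^d$ cells each, so that $\sum_U\lambda_U^2\le CB^{1-2s/d}$. Write $\bar g_A$ for the design average of $g$ in $A$. By the choice of $K_0$, a cell in which $|P|$ attains its supremum over $U$ has $|\bar P_A|\ge\frac12\sup_U|P|$. Consequently
$$\sup_U|g|\le2\max_{A\subset U}|\bar g_A|+3\lambda_U.\tag{7}$$
By (C1), $\sum_A\bar g_A^2\le CB^2S(g)/N$. Together with (3), this yields
$$\sum_U\sup_Ug^2\le C(B^2/N)\{S(g)+\omega\}.$$
The first two claims follow, since each $U$ contains at most $CN/B$ observations.

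Now let $g$ be small and apply (7) to the fine grid. With $\lambda_a=\lambda_U$ for $t_a\in U$, we have $\sum_a\lambda_a^2\le CN^{1/3}$ and $|g_a|\le4N^{-1/6}\log N+3\lambda_a$. According to which term is larger,
$$g_a^2\le8N^{-1/6}(\log N)|g_a|+36\lambda_a^2 .$$
The first claim and (4) give $S(|g|)\le C$. Hence
$$S(g^2)\le CN^{-1/3}\log^2N+CN^{-1}\Big(\sum_a\lambda_a^2\Big)^2\le CN^{-1/3}\log^2N ,$$
which is at most $CB^{-1/2}$ by (3). ∎

### S5 Proof of Lemma 4

Join $a$ and $b$ if $\Psi_{ab}\ne0$. This graph has bounded degree, and disjoint sets of observations with no edge between them are independent. In particular $\|\Psi\|\le C$. The vector $v=(\Psi_{aa})_a$ belongs to $\mathcal V$, and $\|g\|_N^2\le CB/N$ by Lemma 3.

*Estimated parameters.* Write $e=\xi+g+\hat u$ with $\hat u=-P_X\xi$, and $\hat v=v+\hat w$. Take $\|\cdot\|_N$-orthonormal bases of $\operatorname{Im}(X)$ and $\mathcal V$. Their entries are bounded by (C2) and (C3).

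The coordinates of $\hat u$ are $O_P(N^{-1/2})$. The vector $\hat w$ is the projection of
$$(\xi^2-v)+2\xi g+2\xi\hat u+(g+\hat u)^2 .$$
Its coordinates are $O_P(N^{-1/2}+B/N)$, by a variance bound for the first two terms and the Cauchy–Schwarz inequality for the others.

Put $\varrho=B^{1/4}N^{-1/2}$. Let $\mathcal K$ be the cube of pairs $(u,w)\in\operatorname{Im}(X)\times\mathcal V$ whose coordinates lie in $[-\varrho,\varrho]$. By (3), $(\hat u,\hat w)\in\mathcal K$ with probability tending to one, uniformly over the models.

Fix a non-random $(u,w)\in\mathcal K$. Put $\mu=g+u$ and $\tau=\mu^2+|w|$. The entries of $u$ and $w$ are $O(\varrho)$, so those of $\tau$ are bounded. By (3), (4) and Lemma 3,
$$S(|\mu|)\le C,\qquad S(u)+S(\tau)+N^{-1}\sum_a\tau_a\le CB^{-1/2}.\tag{8}$$

Let $T_j(u,w)=N^{-1}\sum_{\mathcal E}Y_aY_b$, where $Y_a=H_j(\xi_a+\mu_a;v_a+w_a)/\sqrt{j!}$. The generating function gives
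$$Y_a=\sum_{i=0}^j\kappa_{a,i}\frac{H_i(\xi_a;v_a)}{\sqrt{i!}},\qquad \kappa_{a,i}=\binom ji^{1/2}\frac{H_{j-i}(\mu_a;w_a)}{\sqrt{(j-i)!}} .$$
Here $\kappa_{a,j}=1$ and $\kappa_{a,j-1}=\sqrt j\,\mu_a$. For standard normal $\zeta$ we have $H_l(x;w)=E(x+\sqrt{-w}\,\zeta)^l$, so $|H_l(\mu_a;w_a)|\le(2l\tau_a)^{l/2}$. It follows that $|\kappa_{a,i}|\le C^j\tau_a$ for $i\le j-2$. All constants in this proof are independent of $j$.

*Means.* We use the standard Gaussian relations (Janson, 1997)
$$E\{H_i(\xi_a;v_a)H_l(\xi_b;v_b)\}=I(i=l)\,i!\,\Psi_{ab}^i,\qquad EH_i(\xi_a;v_a)^4\le(9v_a^2)^i\,i!^2 .$$
On $\mathcal E$ we have $\Psi_{ab}=\Gamma_{ab}$, and hence $E(Y_aY_b)=\sum_i\kappa_{a,i}\kappa_{b,i}\Gamma_{ab}^i$. The contributions to $ET_j(u,w)$ are as follows.

- The term $i=j$ contributes $\nu_\Gamma[j]$.
- The terms $0<i<j$ vanish unless $\Gamma_{ab}\ne0$. Since $\kappa_{a,i}^2\le C^j\tau_a$, their total is at most $C^jN^{-1}\sum_a\tau_a$ in absolute value.
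- For $j\ge2$, the term $i=0$ is at most $C^jS(\tau)$ in absolute value.
- For $j=1$, the term $i=0$ equals $S(\mu)+O(\|\mu\|_N^2)$, because the fitted clusters have bounded size.

By (8),
$$|ET_j(u,w)-\nu_\Gamma[j]-I(j=1)S(\mu)|\le C^jB^{-1/2}.\tag{9}$$

*Variances.* Put $\tilde Y_a=Y_a-\kappa_{a,0}$, so that $E\tilde Y_a=0$ and $E\tilde Y_a^4\le C^j$. Consider $\operatorname{cov}(\tilde Y_a\tilde Y_b,\tilde Y_{a'}\tilde Y_{b'})$ when $b'$ is at graph distance at least three from $\{a,b\}$. If $a'$ is adjacent to $b'$, the two products are independent. Otherwise $\tilde Y_{b'}$ is independent of the other three variables. In both cases the covariance is zero.

The same argument applies with $a'$ and $b'$ exchanged. Thus at most $C|\mathcal E|\le CN^2/B$ covariances are non-zero, and $N^{-1}\sum_{\mathcal E}\tilde Y_a\tilde Y_b$ has variance at most $C^j/B$.

The linear part $2N^{-1}\sum_{\mathcal E}\tilde Y_a\kappa_{b,0}$ has variance at most
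$$\frac{C^j}{N^2}\sum_a\Big(\sum_{b:(a,b)\in\mathcal E}|\kappa_{b,0}|\Big)^2\le\frac{C^j}B\,S(|\kappa_{\cdot,0}|)\le\frac{C^j}B,$$
by (8). Hence $\operatorname{var}T_j(u,w)\le C^j/B$.

*Uniformity.* The difference $T_j(u,w)-ET_j(u,w)$ is a polynomial of degree at most $2j$ on $\mathcal K$, whose dimension $d_0$ is bounded. Expansion in Legendre polynomials shows that the supremum of its square is at most $(2j+1)^{2d_0}$ times the average of its square over $\mathcal K$. Therefore
$$E\sup_{\mathcal K}|T_j(u,w)-ET_j(u,w)|^2\le C^j/B .$$
Apply Markov's inequality at $(K_1/2)^jB^{-1/2}$ and sum over $j$. For large $K_1$, the total exceptional probability is at most $\alpha/8$. It remains to substitute $(\hat u,\hat w)$ and to use (8), (9) and $|S(g+u)-S(g)|\le\frac12S(g)+3S(u)$. ∎

### S6 Proof of Lemma 5

For any polynomial $P(x)=x+\sum_{j=2}^Jc_jx^j$,
$$\nu_0[1]-\nu_1[1]\le\int P\,d\nu_0-\int P\,d\nu_1+\delta\sum_j|c_j| .$$
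For the first claim, take $P(x)=\{1-\mathsf T_J(1-2x)\}/(2J^2)$, where $\mathsf T_J$ is the Chebyshev polynomial. Then $0\le P\le J^{-2}$ on $[0,1]$. The coefficients of $\mathsf T_J(1-2x)$ alternate in sign, so $\sum_j|c_j|\le\mathsf T_J(3)\le6^J$.

For the second claim, put $h=\delta^{1/k}$. For $i=0,1$, let $\Pi_i(x)$ be the product of $(1-x/u)^2$ over the atoms $u>h$ of $\nu_i$. Take
$$P(x)=\begin{cases}x\,\Pi_0(x),&k=2Q_0+1,\\ x(1-x/h)\,\Pi_1(x),&k=2Q_1+2.\end{cases}$$
In both cases $P$ has degree at most $k$, is at most $h$ on the support of $\nu_0$, and is non-negative on the support of $\nu_1$. Also $\sum_j|c_j|\le(2/h)^{k-1}$. The resulting bound is $mh+2^{k-1}h$. ∎

### S7 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The vector $e-g$ is centred normal with covariance of bounded norm. Thus $ES(e-g)\le C$, and its averages over the fine cells have variance at most $CN^{-1/3}$. By Markov's inequality and a Gaussian union bound, we can choose $K$ so that the following event has probability at least $1-\alpha/4$ for large $N$: $S(e-g)\le K^2$, and all fine-cell averages of $e-g$ are at most $N^{-1/6}\log N$ in absolute value. We work on this event and, if $g$ is small, on the event of Lemma 4.

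Under $H_0$ we have $g=0$, so neither (R1) nor (R2) occurs. The choice $\nu=\nu_\Gamma$ excludes (R3).

Under the alternative, suppose that the test does not reject. Then $g$ is small, and there is $\nu\in\mathcal M_{Q_0}$ with $|T_j-\nu[j]|\le\delta$ for $j\le J$. Lemma 4 gives
$$|\nu[j]-\nu_\Gamma[j]|\le2\delta\quad(2\le j\le J),\qquad \tfrac12S(g)\le\nu[1]-\nu_\Gamma[1]+2\delta .$$
Lemma 5 now yields $S(g)\le C\omega$. For $k=\infty$ this uses $J\asymp\log N$ and $6^J\delta\le B^{-1/4}$. By Lemma 3 and (3), $\|g\|_N\le C\varepsilon_{N,k}$, which is impossible if $C_\alpha$ is large enough. ∎

*Corollary 1.* Take $m=qm_0$. Nested factors produce at most $q$ distinct positive covariances, and arbitrary factors at most $2^q-1$. The upper bounds follow from Theorem 2.

For the lower bounds in (i) and (ii), consider a matrix $\Gamma$ from S3 with possible positive correlations $u_1<\cdots<u_{q'}$, where $q'\le q$, and put $u_0=0$. Give factor $l$ the variance $u_l-u_{l-1}$. Its groups are the pairs with correlation at least $u_l$, all other observations being singletons. These factors are nested. They reproduce $\Gamma$ up to a non-negative multiple of the identity, which we add to $\sigma^2$.

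For (iii), put $Q=2^q-1$, $h=\rho/(Q+1/2)$ and $h'=\rho/Q$. Repeat S3 with the interlacing nodes
$$h<h'<2h<2h'<\cdots<Qh<Qh' .$$
Here $L=2Q=k-1$, and $\Delta\asymp\rho$ by Lemma 2. Give factor $l$ the variance $2^{l-1}h$ under the null hypothesis and $2^{l-1}h'$ under the alternative. A pair with correlation $jh$ or $jh'$ forms a group in exactly those factors indicated by the binary digits of $j$. Any remaining diagonal variance is again added to $\sigma^2$. ∎

### S8 Proof of Theorem 3

The bound $ES(e-g)\le C$ does not need normality. By S7, it therefore suffices to prove the inequalities of Lemma 4 for $T_1$ and $T_2^*$ whenever $S(g)\le4K^2$. We follow S5, now joining observations that share a fitted cluster or an omitted group.

Since $s\ge d$ and $k=2$, we have $B\le CN^{4/11}$. Lemma 3 gives $S(|g|)\le C$ and $\max_ag_a^2\le CB^{-3/4}$. Hence
$$S(g^2)\le CB^{-3/4},\qquad S(|g|^3)\le CB^{-3/2}.$$

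The vector $\gamma=(E\xi_a^3)_a$ belongs to $\mathcal V$. Substitute $\xi+\mu$ for $e$, where $\mu=g+u$, and substitute $v+w$ for $\hat v$ and $\gamma+w'$ for $\hat\gamma$. The three factors in $T_1$ and $T_2^*$ become
$$\xi+\mu,\qquad (\xi^2-v)+2\mu\xi+(\mu^2-w),$$
$$(\xi^3-3v\xi-\gamma)+3\mu(\xi^2-v)+3(\mu^2-w)\xi+(\mu^3-3w\mu-w').$$

Because $B/N\le CN^{-1/2}$, the coordinates of $\hat u$ and $\hat w$ are $O_P(N^{-1/2})$. At the estimated values, the third factor has zero projection on $\mathcal V$. Variance bounds for its centred terms not involving $\hat u$ or $\hat w$, and the Cauchy–Schwarz inequality for the rest, show that the coordinates of $\hat\gamma-\gamma$ are also $O_P(N^{-1/2})$. We may thus restrict $(u,w,w')$ to a cube of radius $C'N^{-1/2}$, with $C'$ depending on $\alpha$. On this cube, (4) gives
$$S(|\mu|)\le C,\qquad S(|\mu^2-w|)\le CB^{-3/4},\qquad S(|\mu^3-3w\mu-w'|)\le C/B.\tag{10}$$

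For $(a,b)\in\mathcal E$, let $\chi$ be the sum of the omitted effects shared by $a$ and $b$, so that $E\chi^2=\Gamma_{ab}$. Independence gives
$$E(\xi_a^2-v_a)(\xi_b^2-v_b)=E\chi^4-\Gamma_{ab}^2,$$
$$E(\xi_a^3-3v_a\xi_a-\gamma_a)\xi_b=E\chi^4-3\Gamma_{ab}^2 .$$
At a fixed point of the cube, these leading products contribute exactly $\nu_\Gamma[2]$ to the mean of $T_2^*$. The other products of centred terms have mean zero unless $a$ and $b$ are adjacent. They contribute $O(\|\mu\|_N+\|w\|_N)=O(B^{-1/2})$, since $B^2\le CN$. The products of the non-random terms contribute $O(B^{-1/2})$, by (10) and the Cauchy–Schwarz inequality over cells. The mean of $T_1$ is as in S5. Hence (9) holds for both statistics.

The centred part of each factor has a bounded fourth moment, and (10) bounds $S$ of the absolute value of its mean. These facts and the bounded degree of the graph are all that the variance calculation in S5 uses. Both variances are therefore at most $C/B$. The statistics are polynomials of bounded degree in $(u,w,w')$, so the uniformity argument of S5 completes the proof. ∎

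## References

Blagus, R. and Peterlin, J. (2019). Goodness-of-fit tests for functional form of Linear Mixed effects Models. arXiv:1912.04089.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates (with discussion). *Journal of the American Statistical Association* 105.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* 18.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

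Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. *Journal of Econometrics* 237, 105524.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statistical Science* 16.

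Pan, Z. and Lin, D. Y. (2005). Goodness-of-fit methods for generalized linear mixed models. *Biometrics* 61.

Peterlin, J. (2026a). Asymptotic calibration of projected residual processes in multilevel linear mixed models. arXiv:2611.40802.

Peterlin, J. (2026b). Exact conditional calibration of residual processes in linear mixed models. arXiv:2611.40832.

Peterlin, J., Kejžar, N. and Blagus, R. (2023). Correct specification of design matrices in linear mixed effects models: tests with graphical representation. *TEST* 32.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.
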